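\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\one{\mathbf{1}}

\begin{document}
\title{The Optimal Trade-off Between Linear Rate and Steady-State Error in Stochastic Polyak--\L{}ojasiewicz Optimization over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Hashemi and Vikalo showed that, under the Polyak--\L{}ojasiewicz (PL) condition and mean-squared smoothness, their method Push-ASGD converges linearly to a steady-state error over time-varying directed networks. We determine how far a guarantee of this kind can be improved. Consider $n$ nodes, a PL constant $\mu$, a condition number $\kappa$ above a universal constant, networks that mix in $\tau\le n$ rounds, and unrestricted dimension. We prove that the worst-case number of rounds in which the best randomized algorithm reduces an initial error $\Delta$ to $\epsilon\le\Delta/400$ is
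\[
\Theta\Big(\tau\kappa\ln\frac{\Delta}{\epsilon}+\frac{\kappa\tilde\nu}{n\sqrt{\mu\epsilon}}+\frac{\bar\nu^2}{n\mu\epsilon}\Big),
\]
where $\tilde\nu$ and $\bar\nu$ are the arithmetic and quadratic means of the nodes' noise levels. The fastest possible linear rate is of order $1/(\tau\kappa)$. At any slower rate $r$, with a constant prefactor, the smallest steady-state error is of order $r\bar\nu^2/(n\mu)+r^2\kappa^2\tilde\nu^2/(n^2\mu)$. We also settle the case in which the noise vanishes at the minimizers, where the complexity is $\Theta((\tau\kappa+\kappa^2/n)\ln(\Delta/\epsilon))$. All these bounds are attained by a variant of Push-ASGD with repeated mixing, mini-batches and node-dependent momentum.
\end{abstract}

\section{Introduction}

We consider $n$ nodes that communicate over a sequence of directed graphs $\mathcal G(t)$ in order to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].
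\end{equation}
The functions $f_i$ may be non-convex, and node $i$ sees $f_i$ only through stochastic gradients of variance at most $\nu_i^2$. For this setting Chen, Hashemi and Vikalo \cite{CHV} proposed Push-ASGD, a combination of push-sum, gradient tracking and recursive momentum. They assume that the stochastic gradients are mean-squared smooth with constant $L$.

Their second theorem concerns objectives that satisfy the PL condition with constant $\mu$. Put $\kappa=L/\mu$ and $\bar\nu^2=\frac1n\sum_i\nu_i^2$. With step size $\alpha$ and momentum parameter $\beta$, the optimality gap decays at the rate $r=\alpha\mu/4$ to a steady-state error. Their bound on this error contains the term $72\beta\bar\nu^2/\mu$, and they require $\beta\ge1152\,\alpha L^2/\mu$. The guaranteed error at rate $r$ is therefore at least of order $r\kappa^2\bar\nu^2/\mu$.

Which pairs of rate and steady-state error can be guaranteed by \emph{any} algorithm? We answer this question up to universal constants, for every choice of $\nu_1,\dots,\nu_n$, by finding the minimax number of rounds for \eqref{eq:prob}.

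\begin{table}[t]
\caption{Rounds needed to reach gap $\epsilon$ under the PL condition with equal noise levels $\nu$. Here $s=\nu^2/(\mu\epsilon)$, and MSS stands for mean-squared smoothness. The last two rows assume $\kappa\ge\kappa_0$, $\tau\le n$ and $\epsilon\le\Delta/400$.}
\label{tb:comp}
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Result & Complexity & Remarks\\\midrule
PAGE \cite{PAGE} & $\O((s+\kappa\sqrt s)\ln\frac\Delta\epsilon)$ & $n=1$, MSS, $s\ge1$\\
Yue et al.\ \cite{YFL} & $\Omega(\kappa\ln\frac\Delta\epsilon)$ & $n=1$, exact gradients\\
Yuan et al.\ \cite{Yuan} & $\Omega(s/n)$ & noise term, static networks\\
Masiha et al.\ \cite{MKT} & $\Omega(\kappa s)$ & $n=1$, \emph{without} MSS\\\midrule
{\bf This work} & $\Theta(\tau\kappa\ln\frac\Delta\epsilon+\frac{\kappa\sqrt s+s}{n})$ & MSS, time-varying digraphs\\
{\bf This work} & $\Theta((\tau\kappa+\frac{\kappa^2}{n})\ln\frac\Delta\epsilon)$ & MSS, no noise at minimizers\\\bottomrule
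\end{tabular}
\end{table}

\subsection{Related work and significance}

On a single machine, variance reduction under the PL condition gives the upper bound of \cite{PAGE} shown in Table~\ref{tb:comp}; stagewise parameters are studied in \cite{Fat}. The dependence on $\epsilon$ alone under gradient dominance is examined in \cite{Mas24}. The dependence on $\kappa$ is more delicate. Yue, Fang and Lin \cite{YFL} proved that gradient descent is optimal with exact gradients. Bai, Liu and Luo \cite{BLL} extended their construction to mean-squared smooth sums of $N$ functions, obtaining $\Omega(N+\kappa\sqrt N\ln(1/\epsilon))$, and to communication over static undirected networks. Theirs is the closest earlier lower bound, but it concerns finite sums rather than oracles with prescribed variances. Masiha, Kiyavash and Thiran \cite{MKT} recently found the sharp noise term without mean-squared smoothness, and Ou and Wang \cite{OW} treat heavy-tailed noise. For the oracle of \cite{CHV}, the best noise-dependent lower bound that we know of under the PL condition comes from strongly convex quadratics \cite{Yuan}, and it does not involve $\kappa$.

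Without the PL condition, the single-machine complexity of finding stationary points was settled in \cite{Arj}. Directed networks are treated in \cite{Liang,Dong}. Unequal variances are treated by Chen, Wei and Luo \cite{CWL}, who use node-dependent batch sizes and place the hard functions of different nodes in orthogonal subspaces.

We borrow several ideas. Masking a gradient by a Bernoulli variable comes from \cite{Arj}, geometric scaling of a chain from \cite{YFL}, and splitting a chain between distant nodes from \cite{AS,Scaman}. Hiding directions at random is standard \cite{Carmon}. Our algorithm builds on Push-DIGing \cite{NOS}, its version with repeated mixing \cite{Liang}, and the estimator of \cite{STORM,Xin,CHV}. The contributions are the following.

1.~We determine the minimax number of rounds under the PL condition and mean-squared smoothness, with no logarithmic gap (Theorem~\ref{thm:main}, for $\kappa\ge\kappa_0$, $\tau\le n$ and $\epsilon\le\Delta/400$). The lower bound holds for all randomized algorithms, including those that reuse samples. It shows that the term $\kappa\sqrt s$ in Table~\ref{tb:comp} is necessary even for one node.

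2.~In the same range of $\kappa$ and $\tau$, we determine the optimal trade-off between rate and steady-state error (Theorem~\ref{thm:main2}).

3.~We allow part of the noise to scale with the gradient. This gives the optimal rate of exact linear convergence when the noise vanishes on the solution set (Corollary~\ref{cor:int}).

\section{Preliminaries}

All nodes start at the origin. Node $i$ has i.i.d.\ samples $\xi^i$, independent across nodes. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Fix $0<\mu\le L$, $\nu_1,\dots,\nu_n\ge0$ and $0\le\gamma\le\kappa$, and put
\[
\tilde\nu=\frac1n\sum_i\nu_i,\qquad \bar\nu^2=\frac1n\sum_i\nu_i^2 .
\]

\begin{assumption}\label{as1}
For all $i$, $x$ and $x'$ we have $\E\nabla f_i(x,\xi^i)=\nabla f_i(x)$ and
\begin{align*}
\E\|\nabla f_i(x,\xi^i)-\nabla f_i(x)\|^2&\le\nu_i^2+\gamma^2\|\nabla f(x)\|^2,\\
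\E\|\nabla f_i(x,\xi^i)-\nabla f_i(x',\xi^i)\|^2&\le L^2\|x-x'\|^2 .
\end{align*}
\end{assumption}
The oracle of \cite{CHV} is the case $\gamma=0$. The extra term is of the strong growth type \cite{VBS}.

\begin{assumption}\label{as2}
With $f^*=\inf f$ and $\zeta=\frac1n\sum_i\|\nabla f_i(0)\|$, we have $f(0)-f^*\le\Delta$ and $\zeta^2\le2L\Delta$.
\end{assumption}
Both inequalities hold if $\frac1n\sum_i(f_i(0)-\inf f_i)\le\Delta$. The second one accounts for the initial tracking error, which also enters the bounds of \cite{CHV}.

\begin{assumption}\label{as3}
The graphs $\mathcal G(t)$ are fixed in advance, and each is strongly connected. The column-stochastic matrix $W^{(t)}$ has entries $w^{(t)}_{ij}=1/(d_j^{\mathrm{out},t}+1)$ if $i=j$ or $j$ sends to $i$, and $0$ otherwise. The sequence is \emph{$\tau$-mixing}: in each row of each product $W^{(t+\tau-1)}\cdots W^{(t)}$, the entries are positive and within a factor $2$ of one another.
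\end{assumption}
Products of $n-1$ such matrices have entries at least $n^{1-n}$, so every strongly connected sequence is $\tau$-mixing for some finite $\tau$.

\begin{assumption}\label{as4}
For all $x$ we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}
Along the gradient flow, $\sqrt{2(f-f^*)/\mu}$ then decreases at least as fast as arc length grows. Hence the set $X^*$ of minimizers is nonempty and, as in \cite{Karimi},
\begin{equation}\label{eq:qg}
\operatorname{dist}(x,X^*)^2\le2(f(x)-f^*)/\mu\le\|\nabla f(x)\|^2/\mu^2 .
\end{equation}

A \emph{round} has the structure of one iteration of Push-ASGD. The nodes send messages over $\mathcal G(t)$, each node evaluates at most two stochastic gradients, and the nodes send messages over $\mathcal G(t)$ again. Messages, query points and local computations are arbitrary and may be randomized. An evaluation may use a fresh sample or any earlier sample of that node, and only the resulting gradient is observed. All parameters in the assumptions are known to the algorithm.

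Let $T^*(\Delta,\epsilon)$ be the least $T$ for which some algorithm provides every node, after $T$ rounds, with a point $\hat x$ such that $\E f(\hat x)-f^*\le\epsilon$. This must hold in every dimension and on every instance satisfying Assumptions~\ref{as1}--\ref{as4}.

\section{Push-ASGD with Node-Dependent Momentum}

Put $\alpha=1/(100L)$ and $\rho=1-\alpha\mu/2=1-1/(200\kappa)$. The method is driven by target gradient accuracies $\sigma_k$ with $\sqrt\rho\,\sigma_k\le\sigma_{k+1}\le\sigma_k$. They must be positive unless all $\nu_i$ vanish, and we read $0/0$ as $0$. Define
\begin{equation}\label{eq:par}
a_k^i=1+\gamma+\frac{\nu_i}{\sigma_k},\qquad
\beta_k^i=\frac1{\min\{\kappa,a_k^i\}},\qquad
M_k=\frac1{n^2}\sum_i\Big(a_k^i+\frac{(a_k^i)^2}{\kappa}\Big).
\end{equation}
Thus a noisier node keeps a longer memory. The batch sizes are $b_0=\lceil\kappa M_0\rceil$ and $b_k=\lceil16C_0M_k\rceil$ for $k\ge1$, where $C_0$ is the universal constant of Lemma~\ref{lem1}.

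\begin{algorithm}[ht]
\caption{Push-ASGD with repeated mixing and node-dependent momentum}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0^i=z_0^i=0$ and $y_0^i=1$. Let $g_0^i=v_0^i$ be the mean of $b_0$ stochastic gradients at $0$.
\FOR{$k=1,2,\dots$}
\STATE Mix once per round for $\tau$ rounds. With $P_{k-1}$ the product of the matrices used,
\[x_k=P_{k-1}(x_{k-1}-\alpha g_{k-1}),\quad y_k=P_{k-1}y_{k-1},\quad g_k'=P_{k-1}g_{k-1},\quad z_k^i=x_k^i/y_k^i .\]
\STATE With $\widehat\nabla_k^i(\cdot)$ the mean gradient of $b_k$ fresh samples, set
\[v_k^i=\widehat\nabla_k^i(z_k^i)+(1-\beta_k^i)\big(v_{k-1}^i-\widehat\nabla_k^i(z_{k-1}^i)\big).\]
\STATE Set $g_k=g_k'+v_k-v_{k-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, variables without a node index are stacked in rows, and node $i$ outputs its latest $z_k^i$. Initialization takes $b_0$ rounds and iteration $k$ takes $\tau+b_k$ rounds. Each message consists of two vectors and a scalar. Since $\gamma\le\kappa$,
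\begin{equation}\label{eq:M}
M_k\lesssim\frac{1+\gamma}{n}+\frac{\tilde\nu}{n\sigma_k}+\frac{\bar\nu^2}{n\kappa\sigma_k^2}.
\end{equation}

\section{Complexity Analysis}

\begin{theorem}\label{thm:main}
There is a universal constant $\kappa_0$ with the following property. For all $n\ge1$, $1\le\tau\le n$, $\kappa\ge\kappa_0$, $0\le\gamma\le\kappa$, $\nu_1,\dots,\nu_n\ge0$ and $0<\epsilon\le\Delta/400$,
\begin{equation}\label{eq:main}
T^*(\Delta,\epsilon)\asymp\Big(\tau+\frac\gamma n\Big)\kappa\ln\frac\Delta\epsilon+\frac{\kappa\tilde\nu}{n\sqrt{\mu\epsilon}}+\frac{\bar\nu^2}{n\mu\epsilon}.
\end{equation}
Algorithm~\ref{alg} with $\sigma_k^2=\mu\Delta\rho^{k/2}$ attains the upper bound, and does so for all $\tau\ge1$ and $\kappa\ge1$.
\end{theorem}

For $\gamma=0$ and equal noise levels, the middle term dominates when $n^2\tau^2\ln^2(\Delta/\epsilon)\ll\nu^2/(\mu\epsilon)\ll\kappa^2$. It is a cost of non-convexity: on one machine, strongly convex problems need only $\O(\sqrt\kappa\ln(\Delta/\epsilon)+\nu^2/(\mu\epsilon))$ gradients \cite{GL}. The last term shows that the entry $\O(\ln\frac1\epsilon)$ in Table~1 of \cite{CHV} can refer only to accuracies above the steady-state error.

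If nothing is assumed about mixing beyond strong connectivity, the complexity is \eqref{eq:main} with $\tau=n$. Indeed, by forwarding all they have received for $n-1$ rounds, the nodes can run Algorithm~\ref{alg} with $P_k=\one\one^\top/n$, at the price of longer messages.

\begin{corollary}\label{cor:int}
Replace the variance bound in Assumption~\ref{as1} by the requirement that $\nabla f_i(x,\xi^i)=\nabla f_i(x)$ almost surely for each $x\in X^*$ and each $i$. For $\tau\le n$, $\kappa\ge\kappa_0$ and $\epsilon\le\Delta/400$,
\[
T^*(\Delta,\epsilon)\asymp\Big(\tau\kappa+\frac{\kappa^2}{n}\Big)\ln\frac\Delta\epsilon .
\]
\end{corollary}

We now return to the question of the introduction. An algorithm has \emph{rate} $r\in(0,1]$, \emph{steady-state error} $\mathcal S$ and \emph{prefactor} $H\ge1$ if the output $\hat x_t$ of each node after $t$ rounds satisfies
\begin{equation}\label{eq:ss}
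\E f(\hat x_t)-f^*\le H\Delta e^{-rt}+\mathcal S
\end{equation}
for all $t$, all $\Delta>0$ and all instances satisfying Assumptions~\ref{as1}--\ref{as4}. Define
\[
r^*=\frac1{(\tau+\gamma/n)\kappa},\qquad
\mathcal S^*(r)=\frac{r\bar\nu^2}{n\mu}+\frac{r^2\kappa^2\tilde\nu^2}{n^2\mu}.
\]

\begin{theorem}\label{thm:main2}
Let $1\le\tau\le n$, $\kappa\ge\kappa_0$ and $0\le\gamma\le\kappa$.
\begin{enumerate}
\item Every algorithm satisfying \eqref{eq:ss} has $r\lesssim r^*$ and $\mathcal S\gtrsim\mathcal S^*\big(r/(1+\ln H)\big)$.
\item There is a universal $c>0$ such that, for every $0<r\le cr^*$, Algorithm~\ref{alg} with a constant sequence $\sigma_k$ satisfies \eqref{eq:ss} with $H\lesssim1$ and $\mathcal S\lesssim\mathcal S^*(r)$.
\end{enumerate}
\end{theorem}

With equal noise levels and a constant prefactor, the error $r\kappa^2\bar\nu^2/\mu$ can therefore be reduced by a factor of order $\min\{n\kappa^2,n^2/r\}$, and by no more. Our upper bounds concern Algorithm~\ref{alg}; we do not claim that Push-ASGD itself attains them.

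\subsection{Sketch of the proof}

We state the intermediate results here and prove them in the appendix.

\paragraph{Upper bound.}
Bars denote averages over nodes, and $e_k^i=v_k^i-\nabla f_i(z_k^i)$. We follow the gap $\delta_k=\E f(\bar x_k)-f^*$ and the nonnegative quantities defined by
\begin{gather*}
G_k^2=\E\|\nabla f(\bar x_k)\|^2,\qquad U_k^2=\E\|\bar v_k\|^2,\qquad E_k^2=\frac1{n^2}\sum_i\E\|e_k^i\|^2,\\
X_k^2=\max_i\E\|z_k^i-\bar x_k\|^2,\qquad D_k^2=\max_i\E\|z_k^i-z_{k-1}^i\|^2,\qquad D_0=0 .
\end{gather*}
For a horizon $K\ge0$ and a sequence $u$, write $|u|^2=\sum_{k=0}^K\rho^{-k}u_k^2$. Let $\mathcal Q=|G|^2+L^2|X|^2+L^2|D|^2$.

\begin{lemma}\label{lem1}
There is a universal $C_0\ge1$ such that, under Assumptions~\ref{as1}--\ref{as4} and for any batch sizes,
\[L\rho^{-K}\delta_{K+1}+\mathcal Q\le C_0(L\Delta+|E|^2).\]
\end{lemma}

\begin{lemma}\label{lem2}
Under Assumptions~\ref{as1}--\ref{as4} and with the parameters of Section~3,
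\[|E|^2\le8L\Delta+3|\sigma|^2+\mathcal Q/(2C_0).\]
\end{lemma}

\paragraph{Lower bound.}
Fix a smooth odd function $\theta$ with $\theta(t)=t$ on $[-2,2]$, $0\le\theta'\le1$, and $\theta'=0$ outside $[-3,3]$. For $R\ge1$ put $\theta_R(t)=R\,\theta(t/R)$. Fix also smooth radial functions $\Gamma,\tilde\Gamma:\R^m\to[0,1]$ whose profiles are nonincreasing and independent of $m$. The function $\Gamma$ equals $1$ up to radius $1/3$ and $0$ from radius $1/2$ on. For $\tilde\Gamma$ these radii are $3/5$ and $2/3$. The gradients and Hessians of all these functions are bounded in norm by a universal constant.

Our hard functions consist of blocks, each containing a hidden unit vector $u$ that we call its \emph{key}. The next lemma shows that when a block is switched on ($a=1$), its gradient is small only near the key.

\begin{lemma}\label{lem3}
Let $\|u\|=1$, $a\in[0,1]$, $B\ge0$, $R\ge1$ and
$V(x)=\frac12\|x\|^2-a\theta_R(\langle u,x\rangle)-B\,\Gamma(x-u)$.
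Then $\|x\|\le\frac32+\|\nabla V(x)\|$. If $a=1$, then $\|\nabla V(x)\|\ge\min\{1,\|x-u\|\}$, and hence $\Gamma(x-u)\ge1-9\|\nabla V(x)\|^2$.
\end{lemma}

For the middle term of \eqref{eq:main} we arrange $N\ge4$ blocks on a wheel, and a scalar \emph{pointer} $s$ selects the blocks that are switched on. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, compactly supported in $(-\frac12,\frac32)$, and such that $|\psi'|\le3$. Put $I=\int\psi\le2$ and, for $j=1,\dots,N$,
\[
\psi_j(s)=\sum_{l\in\mathbb Z}\psi(s-j-lN),\qquad B_j(s)=68+17\int_0^s\Big(\psi_j-\frac IN\Big).
\]
For keys $u_1,\dots,u_N$ and $x=(x_1,\dots,x_N)\in(\R^m)^N$, define
\begin{equation}\label{eq:wheel}
F(s,x)=\sum_{j=1}^N\Big[\tfrac12\|x_j\|^2-\psi_j(s)\,\theta_R(\langle u_j,x_j\rangle)-B_j(s)\,\Gamma(x_j-u_j)\Big].
\end{equation}
Let $\hat F(s,x)=R^{-2}F(s,Rx)$. The middle terms of \eqref{eq:wheel} appear in $\hat F$ as $-R^{-1}Q_j$, where $Q_j(s,x)=\psi_j(s)\theta(\langle u_j,x_j\rangle)$.

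\begin{lemma}\label{lem4}
We have $F(0)=0$ and, at every point,
\begin{align}
F/N+1&\le-\partial_sF+158\,\|\nabla_xF\|^2,\label{eq:hj}\\
F&\ge-1-102\,\#\{j:\Gamma(x_j-u_j)\ne0\}.\label{eq:low}
\end{align}
Moreover, there is a universal $C_1\ge1$ such that $\|\nabla^2\hat F\|\le C_1$ and the stacked map $(\nabla Q_1,\dots,\nabla Q_N)$ is $C_1$-Lipschitz and bounded in norm by $C_1$.
\end{lemma}

Inequality \eqref{eq:hj} is the heart of the argument. Finding the key under the pointer creates a slope that pushes the pointer forward, and this continues until a constant fraction of all keys has been found. Because \eqref{eq:hj} is linear in $\partial_sF$, it survives when suitably scaled wheels of different sizes share one pointer. We give each node a wheel adapted to its own noise level, add the inequalities, and flatten the sum below a fixed level to obtain a globally PL function.

The last three lemmas assume the hypotheses of Theorem~\ref{thm:main}, and $T^*=T^*(\Delta,\epsilon)$.

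\begin{lemma}\label{lem5}
$\displaystyle\frac{\kappa\tilde\nu}{n\sqrt{\mu\epsilon}}\lesssim T^*+\kappa+\frac{\bar\nu^2}{n\mu\epsilon}$.
\end{lemma}

Arranging the blocks in a geometrically shrinking chain gives the logarithmic terms, and a two-point test gives the last term.

\begin{lemma}\label{lem6}
$T^*\gtrsim(\tau+\gamma/n)\,\kappa\ln(\Delta/\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem7}
$T^*\ge\bar\nu^2/(128\,n\mu\epsilon)$.
\end{lemma}

\section{Conclusion}

For large condition numbers and mixing times $\tau\le n$, we determined the round complexity of stochastic PL optimization under mean-squared smoothness, together with the best steady-state error at each linear rate. The network limits how fast the rate can be, but it does not affect the order of the best error at a feasible rate. The lower bounds use high-dimensional instances, and the network term is a worst case over $\tau$-mixing sequences. We leave open the complexity in fixed dimension, and whether a single mixing step per iteration can attain the same trade-off.

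\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem1}}

All second moments below are finite, by induction on $k$. We have $e_k^i=(1-\beta_k^i)e_{k-1}^i+\eta_k^i$, where
\begin{equation}\label{eq:eta}
\eta_k^i=\beta_k^i\,\varepsilon_k^i(z_k^i)+(1-\beta_k^i)\big(\varepsilon_k^i(z_k^i)-\varepsilon_k^i(z_{k-1}^i)\big),\qquad\varepsilon_k^i=\widehat\nabla_k^i-\nabla f_i .
\end{equation}
The points $z_k^i$ are determined by the earlier batches. Given those batches, the $\eta_k^i$ are centered and independent across nodes. The $e_0^i$ are also centered and independent. By induction, $\E\langle e_k^i,e_k^j\rangle=0$ for $i\ne j$, and so
\begin{equation}\label{eq:orth}
\E\Big\|\frac1n\sum_jc_je_k^j\Big\|^2\le E_k^2\max_jc_j^2\qquad\text{for deterministic }c_j .
\end{equation}

Let $\Pi_{k,l}=P_{k-1}\cdots P_l$ for $l<k$. Any two columns of a matrix $P_l$ share mass at least $1/2$. Multiplying a row vector on the right by $P_l$ therefore at least halves the difference between its largest and smallest entries, and does not decrease the smallest entry. In each row of $P_{k-1}$ this difference is at most the smallest entry. Since $\sum_jy_l^j=n$, the number $y_k^i/n$ is a convex combination of the entries of row $i$ of $\Pi_{k,l}$. Thus
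\begin{equation}\label{eq:mix}
\big|n[\Pi_{k,l}]_{ij}/y_k^i-1\big|\le2^{1-(k-l)} .
\end{equation}

Put $d_0=v_0$ and $d_l=v_l-v_{l-1}$. Unrolling the recursions gives $g_k=d_k+\sum_{l<k}\Pi_{k,l}d_l$ and $x_k=-\alpha\sum_{l<k}(k-l)\Pi_{k,l}d_l$. Hence $\bar x_{k+1}=\bar x_k-\alpha\bar v_k$ and
\[
z_k^i-\bar x_k=-\alpha\sum_{l<k}(k-l)\,\frac1n\sum_j\Big(\frac{n[\Pi_{k,l}]_{ij}}{y_k^i}-1\Big)d_l^j .
\]
Substitute $v_l^j=\nabla f_j(z_l^j)+e_l^j$. By \eqref{eq:orth}, \eqref{eq:mix} and Minkowski's inequality,
\[
X_k\le\alpha\sum_{l<k}(k-l)2^{1-(k-l)}\pi_l,\qquad\pi_0=\zeta+E_0,\quad\pi_l=LD_l+E_l+E_{l-1}.
\]
We have $\sum_{l\ge1}l2^{1-l}\rho^{-l/2}\le5$ and $D_k\le\alpha U_{k-1}+X_k+X_{k-1}$. Young's convolution inequality gives
\begin{equation}\label{eq:XD}
|X|\le5\alpha(\zeta+L|D|+3|E|),\qquad|D|\le2\alpha|U|+3|X| .
\end{equation}
Since $\alpha L=1/100$, it follows that $17L|X|\le\zeta+|U|+3|E|$, and so
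\begin{equation}\label{eq:X}
L^2|X|^2\le\tfrac1{10}(\zeta^2+|U|^2+|E|^2).
\end{equation}

Smoothness of $f$ gives
\[
\delta_{k+1}\le\delta_k-\tfrac\alpha2G_k^2-\tfrac\alpha4U_k^2+\tfrac\alpha2\E\|\bar v_k-\nabla f(\bar x_k)\|^2 .
\]
The last expectation is at most $2E_k^2+2L^2X_k^2$, and $G_k^2\ge2\mu\delta_k$. Therefore
$\delta_{k+1}\le\rho\delta_k-\frac\alpha4(G_k^2+U_k^2)+\alpha(E_k^2+L^2X_k^2)$.
Multiplying by $\rho^{-k}$ and summing, we obtain
\[
\rho^{-K}\delta_{K+1}+\tfrac\alpha4(|G|^2+|U|^2)\le\Delta+\alpha(|E|^2+L^2|X|^2).
\]
Insert \eqref{eq:X} and $\zeta^2\le2L\Delta$, and absorb the term in $|U|^2$. This yields $L\rho^{-K}\delta_{K+1}+|G|^2+|U|^2\lesssim L\Delta+|E|^2$. By \eqref{eq:X} and \eqref{eq:XD}, the same bound holds for $L^2|X|^2$ and $L^2|D|^2$. \qed

\subsection{Proof of Lemma~\ref{lem2}}

We have $\E\|e_k^i\|^2\le(1-\beta_k^i)\E\|e_{k-1}^i\|^2+\E\|\eta_k^i\|^2$. Define $S_K^i=1$ and $S_k^i=1+\rho^{-1}(1-\beta_{k+1}^i)S_{k+1}^i$. Then
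\begin{equation}\label{eq:S}
|E|^2\le\frac1{n^2}\sum_i\Big(S_0^i\,\E\|e_0^i\|^2+\sum_{k=1}^K\rho^{-k}S_k^i\,\E\|\eta_k^i\|^2\Big).
\end{equation}
Since $1-\beta_k^i\le\rho$, we have $S_0^i\le K+1$. We also have $S_k^i\le2/\beta_k^i$, by backward induction. Indeed, $\beta_{k+1}^i\ge\rho\beta_k^i$ and $\beta_k^i\ge1/\kappa\ge2(\rho^{-2}-1)$, so
\[
S_k^i\le1+\frac{2}{\rho\beta_{k+1}^i}-\frac2\rho\le\frac2{\rho^2\beta_k^i}-1\le\frac2{\beta_k^i}.
\]

The expected variance of one stochastic gradient at $z_k^i$ is at most $(a_k^i)^2(\sigma_k^2+2G_k^2+2L^2X_k^2)$. By \eqref{eq:eta},
\[
S_k^i\,\E\|\eta_k^i\|^2\le\frac4{b_k}\Big(\beta_k^i(a_k^i)^2(\sigma_k^2+2G_k^2+2L^2X_k^2)+\frac{L^2D_k^2}{\beta_k^i}\Big).
\]
Both $\beta_k^i(a_k^i)^2$ and $1/\beta_k^i$ are at most $a_k^i+(a_k^i)^2/\kappa$, and $8M_k/b_k\le1/(2C_0)$. The terms with $k\ge1$ in \eqref{eq:S} thus contribute at most $(|\sigma|^2+\mathcal Q)/(2C_0)$.

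For the initial term, compare the origin with a nearest minimizer, where the variance is at most $\nu_i^2$. Mean-squared smoothness and \eqref{eq:qg} give $\E\|e_0^i\|^2\le(2\nu_i^2+4\kappa L\Delta)/b_0$. For the first part we use $S_0^i\le K+1$ and $\nu_i\le a_0^i\sigma_0$. For the second we use $S_0^i\le2a_0^i$. Since $b_0\ge\kappa M_0$, the contribution is at most $2(K+1)\sigma_0^2+8L\Delta\le2|\sigma|^2+8L\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem3}}

If $\|x-u\|\le1/2$, then $\|x\|\le3/2$. Otherwise $\nabla V(x)=x-a\theta_R'u$, so $\|x\|\le1+\|\nabla V(x)\|$.

Now let $a=1$. If $\|x\|>2$, the last inequality gives $\|\nabla V(x)\|>1$. If $\|x\|\le2$, then $\nabla V(x)=x-u-B\nabla\Gamma(x-u)$. The vector $-\nabla\Gamma(x-u)$ is a nonnegative multiple of $x-u$, so $\|\nabla V(x)\|\ge\|x-u\|$. Finally, $\Gamma(x-u)<1$ implies $\|x-u\|>1/3$, and then $9\|\nabla V(x)\|^2\ge1$. \qed

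\subsection{Proof of Lemma~\ref{lem4}}

Each $s$ lies in the supports of at most two of the $\psi_j$, and $\psi_j(s)=1$ for at least one $j$. The function $B_j$ is $N$-periodic. On $[0,N]$ the integral that defines it is a difference of two numbers in $[0,2]$, so $34\le B_j\le102$.

Write $\Gamma_j=\Gamma(x_j-u_j)$, $\bar\Gamma=\frac1N\sum_j\Gamma_j$, $\theta_j=\theta_R(\langle u_j,x_j\rangle)$ and $G=\|\nabla_xF\|$. Lemma~\ref{lem3} gives $|\theta_j|\le\|x_j\|\le\frac32+G$, and therefore
\[
F/N\le\tfrac12(\tfrac32+G)^2+\tfrac32+G-34\bar\Gamma\le4+2G^2-34\bar\Gamma .
\]
It also gives $\sum_j\psi_j\Gamma_j\ge1-9G^2$ and $|\sum_j\psi_j'\theta_j|\le9+6G\le12+3G^2$. Hence
\[
-\partial_sF=\sum_j\psi_j'\theta_j+17\sum_j\psi_j\Gamma_j-17I\bar\Gamma\ge5-156G^2-34\bar\Gamma .
\]
The two displays imply \eqref{eq:hj}. Inequality \eqref{eq:low} follows from $\frac12\|x_j\|^2-\psi_j\theta_j\ge-\frac12\psi_j^2$ and $B_j\le102$. The identity $F(0)=0$ is immediate.

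Next,
\[
\hat F=\tfrac12\|x\|^2-R^{-1}\sum_jQ_j-R^{-2}\sum_jB_j(s)\Gamma(Rx_j-u_j).
\]
Its Hessian in $x$ is block diagonal with bounded blocks. The derivative $\partial_s^2\hat F$ has at most two nonzero terms, each bounded, because $B_j''=17\psi_j'$. The mixed derivatives satisfy
\[
\|\partial_s\nabla_x\hat F\|^2\lesssim\sum_j\big(\psi_j'^2+B_j'^2\big)\lesssim1+N(I/N)^2\lesssim1 .
\]
Finally, each $Q_j$ has bounded gradient and Hessian. At most two of the $\nabla Q_j$ are nonzero at a given point, and so at most four are involved in comparing two points. This proves the remaining claims. \qed

\subsection{Proof of Lemma~\ref{lem5}}

In this proof and the next, keys are drawn independently and uniformly from the standard basis of $\R^m$. A point \emph{hits} a key if the corresponding rescaled block lies within distance $2/3$ of that key. Basis vectors are $\sqrt2>4/3$ apart, so a point chosen independently of a key hits it with probability at most $1/m$. No other parameter depends on $m$, which we may take as large as we wish. A lower bound on the expected error for random keys implies the same bound for some fixed keys.

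\paragraph{Wheels with a common pointer.}
Put
\[
\ell=L/1000,\qquad\Lambda=16\epsilon,\qquad g=\sqrt{316\mu\Lambda},\qquad S=\Lambda/g .
\]
Let $\mathcal I=\{i:C_1ng\le\nu_i\le\ell S/16\}$ and $\Sigma=\sum_{i\in\mathcal I}\nu_i$. We shall prove
\begin{equation}\label{eq:goal}
T^*\gtrsim\frac{\ell S\,\Sigma}{n^2g^2},
\end{equation}
and may assume that $\mathcal I$ is nonempty. For $i\in\mathcal I$ set
\[
\omega_i=\nu_i/\Sigma,\qquad N_i=\lfloor\ell S/\nu_i\rfloor\ge16,\qquad\lambda_i=S/N_i\ge\nu_i/\ell .
\]
Let $F_i$ be the wheel \eqref{eq:wheel} with $N=N_i$, $R=\omega_i^{-1/2}$ and its own keys. The variables are one pointer $s$ and one vector $x^i\in(\R^m)^{N_i}$ for each $i\in\mathcal I$. Define
\[
\varphi_i=ng\,\omega_i\lambda_i\,F_i\Big(\frac s{\lambda_i},\frac{x^i}{\lambda_i\sqrt{\omega_i}}\Big)=ng\lambda_i\,\hat F_i\Big(\frac s{\lambda_i},\frac{x^i}{\lambda_i}\Big),
\]
and put $\varphi_i=0$ for $i\notin\mathcal I$. Each $\varphi_i$ is $\ell$-smooth, since $C_1ng/\lambda_i\le\nu_i/\lambda_i\le\ell$. The average $\varphi=\frac1n\sum_i\varphi_i$ satisfies
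\[
\frac\varphi\Lambda=\sum_{i\in\mathcal I}\omega_i\frac{F_i}{N_i},\qquad
\frac{\partial_s\varphi}{g}=\sum_{i\in\mathcal I}\omega_i\,\partial_sF_i,\qquad
\frac{\|\nabla_x\varphi\|^2}{g^2}=\sum_{i\in\mathcal I}\omega_i\|\nabla_xF_i\|^2 .
\]
Average \eqref{eq:hj} with the weights $\omega_i$ and use $-t\le\frac14+t^2$. With $h=\varphi/\Lambda+\frac12$, this gives
\begin{equation}\label{eq:h}
h+\tfrac14\le158\,\|\nabla\varphi\|^2/g^2 .
\end{equation}

\paragraph{Flattening.}
Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2$ for $0\le t\le\frac14$, and $t-\frac18$ for $t\ge\frac14$. Define
\[
f=\Lambda\chi(h),\qquad f_i=\varphi_i+f-\varphi ,
\]
so that $f=\frac1n\sum_if_i$. The correction $f-\varphi$ is constant on the open set $\{h>\frac14\}$.

Since $\chi'(t)^2(t+\frac14)\ge\chi(t)$ for all $t$, inequality \eqref{eq:h} gives $\|\nabla f\|^2\ge g^2\chi(h)/158=2\mu f$. As $f\ge0$, Assumption~\ref{as4} holds.

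By \eqref{eq:low}, $\varphi_i\ge-103\,n\omega_i\Lambda$ and $\varphi\ge-103\Lambda$. Where $h\le\frac14$ we have $\varphi\le0$, and hence $\|\nabla\varphi\|^2\le2\ell(\varphi-\inf\varphi)\le206\ell\Lambda$. The function $\chi'$ takes values in $[0,1]$, is $4$-Lipschitz, and is constant beyond $\frac14$. So $\nabla f=\chi'(h)\nabla\varphi$ is $825\ell$-Lipschitz, and each $f_i$ is $827\ell$-smooth.

A smooth function that is bounded below has arbitrarily small gradients, so $\|\nabla f\|^2\ge2\mu f$ forces $f^*=0$. Finally $h(0)=\frac12$. Thus $f(0)=6\epsilon$ and $\zeta^2\le\frac1n\sum_i\|\nabla\varphi_i(0)\|^2\le206\ell\Lambda$, which verifies Assumption~\ref{as2}.

\paragraph{The oracle.}
Nodes outside $\mathcal I$ receive exact gradients. For $i\in\mathcal I$, a sample consists of independent Bernoulli coins $\xi_1,\dots,\xi_{N_i}$ with mean
\[
p_i=C_1^2n^2g^2\omega_i/\nu_i^2\le1 .
\]
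Let $\varphi_i(\cdot,\xi)$ be obtained by replacing each $Q_j$ in $\hat F_i$ with $(\xi_j/p_i)Q_j$. The oracle returns the gradient of $\varphi_i(\cdot,\xi)+f-\varphi$. Its noise is
\[
-ng\sqrt{\omega_i}\sum_j(\xi_j/p_i-1)\,\nabla Q_j(s/\lambda_i,x^i/\lambda_i).
\]
This noise is centered. By Lemma~\ref{lem4} its variance is at most $\nu_i^2$, and it is mean-square Lipschitz with constant $\nu_i/\lambda_i\le\ell$. So Assumption~\ref{as1} holds, even with $\gamma=0$. The network may be any admissible one.

\paragraph{What an algorithm can learn.}
Run a $T$-round algorithm against the following simulated oracle, processing the evaluations of each round node by node. At an evaluation by $i\in\mathcal I$, inspect the coins $\xi_j$ for the at most two indices $j$ with $s/\lambda_i\in\operatorname{supp}\psi_j$. If such a coin equals $1$, declare key $j$ of node $i$ \emph{exposed}. Then return the gradient of $\varphi_i(\cdot,\xi)$ with the $\Gamma$-terms of all unexposed keys deleted. Nodes outside $\mathcal I$ receive $0$.

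The simulated answers depend only on the queries, the inspected coins and the exposed keys. Given the history, the unexposed keys therefore remain independent and uniform. For large $m$, with probability at least $7/8$, no query and no output hits a key that is unexposed when that point is chosen.

Let $k_i$ be the final number of exposed keys of node $i$, and let $Z=\sum_i\omega_ik_i/N_i$. Node $i$ causes at most $4T$ inspections. A coin inspected for the first time is independent of the history, and inspecting it again exposes nothing new. Hence $\E k_i\le4Tp_i$. Since $N_i\ge\ell S/(2\nu_i)$,
\[
\E Z\le\frac{8C_1^2n^2g^2\,T}{\ell S\,\Sigma}.
\]
Suppose that the right side is at most $1/(8\cdot816)$. Then, with probability at least $3/4$, no unexposed key is hit and $Z\le1/816$. On this event, \eqref{eq:low} shows that every query and every output satisfies
\[
\varphi/\Lambda\ge-\tfrac1{16}-102Z\ge-\tfrac3{16},\qquad\text{and so}\qquad h>\tfrac14 .
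\]
At these points the correction $f-\varphi$ and the deleted terms have zero gradient. By induction over the evaluations, the simulated and true runs coincide on this event, and the outputs satisfy $f>\Lambda/8=2\epsilon$. The expected error then exceeds $\epsilon$, which proves \eqref{eq:goal}.

\paragraph{The remaining nodes.}
Since $\ell S/g^2=\ell/(316\mu g)$,
\[
\frac{\ell S}{n^2g^2}\sum_{i=1}^n\nu_i\asymp\frac{\kappa\tilde\nu}{n\sqrt{\mu\epsilon}} .
\]
Nodes with $\nu_i<C_1ng$ contribute at most $C_1\ell/(316\mu)\lesssim\kappa$ to the left side. Nodes with $\nu_i>\ell S/16$ satisfy $\ell S\nu_i\le16\nu_i^2$, so they contribute at most $16\bar\nu^2/(ng^2)\lesssim\bar\nu^2/(n\mu\epsilon)$. Together with \eqref{eq:goal}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem6}}

\paragraph{The chain.}
For an integer $N\ge2$ put
\[
q=\sqrt{1-1/N},\qquad J_0=\Big\lfloor N\log_4\frac{\Delta}{20\epsilon}\Big\rfloor,\qquad J=J_0+N .
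\]
Then $J_0\ge4$ and $J_0\asymp N\ln(\Delta/\epsilon)$. For $x\in(\R^m)^J$, the rescaled blocks are $y_j=x_j/q^j$. Write $\Gamma_j=\Gamma(y_j-u_j)$, $\tilde\Gamma_j=\tilde\Gamma(y_j-u_j)$, $\theta_j=\theta(\langle u_j,y_j\rangle)$ and $\Gamma_0=1$. Define
\[
\Phi=\sum_{j=1}^Jq^{2j}c_j,\qquad
c_j=\tfrac12\|y_j\|^2+\tfrac72-\tilde\Gamma_j\theta_j-3\Gamma_j-A_j,\qquad
A_j=\Gamma_{j-1}(1-\tilde\Gamma_j)\theta_j .
\]
To \emph{blank} $c_j$ means to replace it by $\frac12\|y_j\|^2+\frac72$. For $j\ge2$, this changes nothing near a point that hits neither $u_{j-1}$ nor $u_j$.

The total coefficient of $-\theta_j$ in $c_j$ lies in $[0,1]$, so $c_j\ge3(1-\Gamma_j)\ge0$. All $c_j$ vanish when $y_j=u_j$ for every $j$. Thus $\min\Phi=0$, while $\Phi(0)\le\frac72N$.

Let $G_j=q^{-j}\|\nabla_{x_j}\Phi\|$, so that $\|\nabla\Phi\|^2=\sum_jq^{2j}G_j^2$. View $q^{-2j}\Phi$ as a function of $y_j$ alone. The coefficient of $-\Gamma_j$ is $3+q^2(1-\tilde\Gamma_{j+1})\theta_{j+1}\ge0$, or $3$ if $j=J$. If $\Gamma_{j-1}=1$ or $\|y_j-u_j\|\le\frac12$, this function agrees locally, up to a constant, with the function $V$ of Lemma~\ref{lem3} for $a=R=1$. Hence
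\begin{equation}\label{eq:Gj}
G_j\ge\min\{1,\|y_j-u_j\|\}\qquad\text{if }\Gamma_{j-1}=1\text{ or }\|y_j-u_j\|\le\tfrac12 .
\end{equation}
If $\|y_j\|>2$, its gradient is $y_j-\Gamma_{j-1}\theta'u_j$. So $\|y_j\|\le2+G_j$ always, which gives $c_j\le9+2G_j^2$.

Let $j^*$ be the first index with $\|y_j-u_j\|>\frac13$. For $j<j^*$, and for all $j$ if there is no such index, \eqref{eq:Gj} gives $c_j=\frac12\|y_j-u_j\|^2\le\frac12G_j^2$. If $j^*$ exists, then $G_{j^*}\ge\frac13$, and so $\sum_{j\ge j^*}q^{2j}\le Nq^{2j^*}\le9N\|\nabla\Phi\|^2$. In both cases
\begin{equation}\label{eq:chainPL}
\Phi\le(2+81N)\|\nabla\Phi\|^2\le82N\|\nabla\Phi\|^2 .
\end{equation}

Each of $q^{2j}c_j$ and $q^{2j}A_j$ depends only on $(x_{j-1},x_j)$ and has a universally bounded Hessian. Also $\|\nabla(q^{2j}A_j)\|\lesssim q^j$. If $\nabla A_j\ne0$, then $\|y_j-u_j\|\ge\frac35$, and either $\Gamma_{j-1}=1$ or $\frac13<\|y_{j-1}-u_{j-1}\|\le\frac12$. By \eqref{eq:Gj}, $G_j\ge\frac13$ in the first case and $G_{j-1}\ge\frac13$ in the second. So there is a universal $C_2\ge1$ with the following two properties:
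\begin{itemize}
\item the sum of any subset of the terms $q^{2j}c_j$ is $C_2$-smooth;
\item the stacked map $(\nabla(q^{2j}A_j))_{j\le J}$ is $C_2$-Lipschitz and has norm at most $C_2\|\nabla\Phi\|$.
\end{itemize}

Given $\ell\ge328\mu$, take $N=\lfloor\ell/(164\mu)\rfloor$ and $\lambda^2=2\Delta/(7N\ell)$, and put $f(x)=\ell\lambda^2\Phi(x/\lambda)$. By \eqref{eq:chainPL}, $f$ satisfies Assumption~\ref{as4}. Moreover $f^*=0$ and $f(0)\le\Delta$. Since $q^{2N}\ge\frac14$, we have $q^{2J_0}\ge20\epsilon/\Delta$. A point that hits no key $u_j$ with $j>J_0$ therefore satisfies
\begin{equation}\label{eq:gap}
f\ge\frac{2\Delta}{7N}\cdot3N\cdot\frac{q^{2J_0}}4>4\epsilon .
\end{equation}
In both instances below the $f_i$ are nonnegative and $L$-smooth, so Assumption~\ref{as2} holds.

\paragraph{The term $\tau\kappa\ln(\Delta/\epsilon)$.}
Take $\ell=L/(4C_2)$ and $\kappa_0=1312\,C_2$, so that $N\ge2$ and $N\asymp\kappa$. Gradients are exact. Let $\tau'=\lceil\tau/8\rceil$. In rounds divisible by $\tau'$ use the complete graph, and in the other rounds use the directed ring. All mixing matrices are doubly stochastic and the complete graph gives $\one\one^\top/n$, so the sequence is $\tau$-mixing.

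Suppose first that $n\ge2$. With $k=\lceil n/4\rceil$, consider the disjoint groups $\{1,\dots,k\}$ and $\{\lfloor n/2\rfloor+1,\dots,\lfloor n/2\rfloor+k\}$. Nodes in the first group hold $n/k\le4$ times the terms of $f$ with odd $j$. Nodes in the second hold $n/k$ times the terms with even $j$. All other nodes hold $0$.

Call each maximal run of ring rounds, and each single complete-graph round, a \emph{phase}. Two evaluations in the same phase are separated by fewer than $(n-1)/4$ exchanges, all over the ring. The groups are at ring distance at least $(n-1)/4$ in both directions. So an answer given to one group cannot influence a query of the other group within the same phase. If $n=1$, the single node holds $f$, and each evaluation counts as a phase. In both cases, $T$ rounds meet at most $2\lceil T/\tau'\rceil$ phases.

In phase $l$, let a simulated oracle blank all $c_j$ with $j>l$. Its answer is correct unless a node holding some $c_j$ with $j>l$ hits $u_{j-1}$ or $u_j$. In the simulated run, the key $u_j$ enters no answer before phase $j$. During phase $l$, the key $u_l$ enters only the answers to holders of $c_l$, so the queries of holders of $c_{l+1}$ in that phase are independent of $u_l$. Each offending hit thus has probability at most $1/m$.

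Let $T\le\tau'\lfloor J_0/2\rfloor$. The simulated outputs are then independent of all keys $u_j$ with $j>J_0$. For large $m$, with probability at least $1/2$, the two runs coincide and \eqref{eq:gap} holds at the outputs. Hence $T^*>\tau'\lfloor J_0/2\rfloor\gtrsim\tau\kappa\ln(\Delta/\epsilon)$.

\paragraph{The term $(\gamma/n)\kappa\ln(\Delta/\epsilon)$.}
Put $\gamma'=\gamma/328$. If $\gamma'<C_2$, this term is covered by the previous bound. Otherwise take $p=(C_2/\gamma')^2$ and $\ell=L/\gamma'$, so that $N=\lfloor2\kappa/\gamma\rfloor\ge2$. Every node holds $f$. A sample consists of independent Bernoulli$(p)$ coins $\xi_1,\dots,\xi_J$, and the sample function has $(\xi_j/p)A_j$ in place of $A_j$. The variance is at most $C_2^2\|\nabla f\|^2/p\le\gamma^2\|\nabla f\|^2$. The mean-squared smoothness constant is at most $C_2\ell/\sqrt p=L$. Thus Assumption~\ref{as1} holds.

The simulated oracle keeps a counter $k$, initially $0$. At each evaluation it inspects the coin $\xi_{k+1}$ and increases $k$ by one if that coin equals $1$. It then answers with all terms of index $j>k$ blanked. This answer is correct if the query hits no key with index above the old value of $k$. Those keys are independent of the simulated history.

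Each inspected coin is either new or already known to be $0$, so the final counter satisfies $\E k\le2nTp$. If $T\le J_0/(8np)$, then $k\le J_0$ with probability at least $3/4$. For large $m$, with probability at least $1/2$, the two runs coincide and \eqref{eq:gap} holds at the outputs. Hence
\[
T^*>\frac{J_0}{8np}\gtrsim\frac{\gamma\kappa}{n}\ln\frac\Delta\epsilon .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem7}}

This is the usual two-point argument (see \cite{Yuan}), with shifts weighted by the variances. Assume $\bar\nu>0$, and put $a=4\sqrt{\mu\epsilon}$ and $a_i=a\nu_i^2/\bar\nu^2$. For a uniform sign $\varsigma$ let $f_i(x)=\frac\mu2x^2-\varsigma a_ix$ on $\R$, with additive $\mathcal N(0,\nu_i^2)$ gradient noise. Then $f(0)-f^*=8\epsilon$ and $\zeta=a$, so all the assumptions hold.

In $T$ rounds node $i$ sees at most $2T$ samples. The Kullback--Leibler divergence between the observations under the two signs is therefore at most
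\[
2T\sum_{i:\nu_i>0}\frac{2a_i^2}{\nu_i^2}=\frac{64\,Tn\mu\epsilon}{\bar\nu^2}.
\]
If this is at most $1/2$, Pinsker's inequality shows that an output satisfies $\varsigma\hat x\le0$ with probability at least $1/4$. On that event its gap is at least $8\epsilon$, so the expected gap exceeds $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:int}}

The lower bound follows from Lemmas~\ref{lem5}--\ref{lem7}.

For the upper bound, Lemmas~\ref{lem1} and~\ref{lem2} give $L\rho^{-K}\delta_{K+1}+\frac12\mathcal Q\le9C_0(L\Delta+|\sigma|^2)$ for every $K\ge0$. This bounds $X_K$. Applied with horizon $K-1$, it also bounds $\delta_K$ for $K\ge1$, while $\delta_0\le\Delta$. Smoothness gives $f(z)-f^*\le2(f(x)-f^*)+L\|z-x\|^2$. Hence every node satisfies
\begin{equation}\label{eq:up}
\E f(z_K^i)-f^*\lesssim\rho^K\Delta+\frac1L\sum_{k=0}^K\rho^{K-k}\sigma_k^2 .
\end{equation}
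For $\sigma_k^2=\mu\Delta\rho^{k/2}$, this bounds the gap by $C\Delta\rho^{K/2}$ with a universal $C\ge1$. Take the least $K$ for which $C\Delta\rho^{K/2}\le\epsilon$. Then $K\lesssim\kappa\ln(\Delta/\epsilon)$ and $\sigma_K^2\asymp\mu\epsilon$. Summing the geometric series in \eqref{eq:M}, we find that the number of rounds is
\[
b_0+\sum_{k=1}^K(\tau+b_k)\lesssim(K+\kappa)\Big(\tau+\frac\gamma n\Big)+\frac{\kappa\tilde\nu}{n\sigma_K}+\frac{\bar\nu^2}{n\sigma_K^2}.
\]
This proves \eqref{eq:main}.

For the corollary, suppose that the noise vanishes on $X^*$. By mean-squared smoothness and \eqref{eq:qg}, its variance at $x$ is at most $\kappa^2\|\nabla f(x)\|^2$. Conversely, this bound forces the noise to vanish on $X^*$. The class in the corollary is therefore exactly the class with $\gamma=\kappa$ and all $\nu_i=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main2}}

Suppose that \eqref{eq:ss} holds. For all $\epsilon>2\mathcal S$ and $\Delta\ge400\epsilon$, we then have
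\[
T^*(\Delta,\epsilon)\le\frac2r\ln\frac{2H\Delta}\epsilon .
\]
Letting $\Delta\to\infty$ and comparing with \eqref{eq:main} gives $r\lesssim r^*$. Taking $\Delta=400\epsilon$ instead gives
\[
\frac{\kappa\tilde\nu}{n\sqrt{\mu\epsilon}}+\frac{\bar\nu^2}{n\mu\epsilon}\lesssim\frac{1+\ln H}{r}.
\]
Thus $\epsilon\gtrsim\mathcal S^*(r/(1+\ln H))$. Letting $\epsilon\downarrow2\mathcal S$ proves the first part.

For the second part, let $0<r_1\le r^*$ and choose $\sigma_k^2=\mu\mathcal S^*(r_1)$ for all $k$. By \eqref{eq:M}, there is a universal $C'$ such that initialization takes at most $C'/r_1$ rounds and each iteration takes at most $C'/(r_1\kappa)$ rounds. After $t$ rounds, the index $K$ of the latest iterate is at least $\kappa r_1t/C'-\kappa-1$. Hence $\rho^K\le2e^{-r_1t/(200C')}$. By \eqref{eq:up}, the expected gap is at most a universal multiple of $\Delta e^{-r_1t/(200C')}+\mathcal S^*(r_1)$. Taking $c=1/(200C')$ and $r_1=r/c$ completes the proof. \qed

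\end{document}
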